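# A RADIAL PROOF OF ORDER-LIPSCHITZ STABILITY FOR PARAMETRIC ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust linear programs in which the cost, the constraints and the size of the nonempty compact spectrahedral uncertainty sets all vary. Suppose that the reference problem has size parameter zero, a finite optimal value and a Slater point. Chuong and Tinh proved that the optimal value function is then locally order-Lipschitz exactly when the reference solution set is nonempty and bounded. We give a short, self-contained proof of this theorem. In polar coordinates about the Slater point, a single perturbation inequality yields the existence of nearby solutions, their uniform boundedness and the order-Lipschitz estimate. No duality, multiplier bound or earlier stability theorem is used.

**Key words.** Robust linear program, optimal value function, order-Lipschitz continuity, Slater condition, gauge.

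**AMS subject classifications.** 90C31, 90C34, 90C05, 49K40

## 1. Introduction

The data of a robust optimization problem are estimates, and so is the size of its uncertainty sets. It is therefore natural to ask how fast the optimal value can move when these estimates are revised. The question has been studied for linear semi-infinite programs with a fixed index set [1, 2, 3] and for uncertainty sets perturbed in the Hausdorff metric [4, 5]. This paper concerns the following model of Chuong and Tinh [6].

For $j=1,\dots,q$, let $\mathcal A_j:\mathbb R^s\to\mathbb R^n$ and $\mathcal B_j:\mathbb R^s\to\mathbb R$ be affine maps. Fix symmetric matrices $A_j^0,\dots,A_j^s$ of a common size, let $I_j$ be the identity matrix of that size, and put

$$U_j^\alpha:=\Big\{u\in\mathbb R^s \;\Big|\; A_j^0+\sum_{i=1}^s u^iA_j^i+\alpha I_j\succeq0\Big\}.\tag{1.1}$$

The size parameter $\alpha$ ranges over an interval $\Lambda$ with $0\in\Lambda\subset[0,\infty)$, possibly $\Lambda=\{0\}$. As in [6], all the sets $U_j^\alpha$, $\alpha\in\Lambda$, are assumed nonempty and compact. We abbreviate

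$$T^\alpha:=\{(j,u)\mid 1\le j\le q,\ u\in U_j^\alpha\},\qquad a_t:=\mathcal A_j(u),\quad b_t:=\mathcal B_j(u)\quad\text{for }t=(j,u).$$

Let $Z$ be the set of all parameters $p=(c,\mathcal A,\mathcal B,\alpha)$ with $c\in\mathbb R^n$, $\mathcal A=(\mathcal A_j)$, $\mathcal B=(\mathcal B_j)$ and $\alpha\in\Lambda$. Each $p\in Z$ defines the problem

$$\inf_{x\in\mathbb R^n}\{c^\top x\mid a_t^\top x\le b_t\ \text{ for all }t\in T^\alpha\}.\tag{RP$_p$}$$

Its feasible set, optimal value and solution set are denoted by $C(p)$, $v(p)$ and $S(p)$. An accent on a parameter is inherited by all its data. Perturbations are measured, as in [6], by

$$\|\tilde p-\check p\|:=\max\Big\{\|\tilde c-\check c\|,\ |\tilde\alpha-\check\alpha|,\ \max_{t\in T^{\tilde\alpha}\cup T^{\check\alpha}}\max\{\|\tilde a_t-\check a_t\|,|\tilde b_t-\check b_t|\}\Big\}.\tag{1.2}$$

The culminating result of [6] is its Theorem 4.3. At a parameter $p$ with $\alpha=0$, a finite value and a Slater point, it states that $v$ is locally order-Lipschitz if and only if $S(p)$ is nonempty and bounded. Our aim is to prove this theorem more simply, under the same hypotheses.

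**Relationships to earlier proofs.** The proof in [6] rests on a semidefinite dual characterization of optimality. It uses the closedness and upper semicontinuity of $S$, the solvability of nearby problems, a characterization of the lower semicontinuity of $v$, and a uniform bound on the dual multipliers.

For a fixed index set, the Lipschitz estimate goes back to Brosowski [1, Theorem 3.5] and to Cánovas, López, Parra and Todorov [2, Theorem 4.2(iii)], whose proof is primal. An explicit constant is derived in [3]. The primal route has two stages. One first bounds the solutions of all nearby problems, and then repairs a solution of one problem to make it feasible for another, for instance by moving it toward a Slater point as in Robinson [9]. Chan and Mar [5] treat varying uncertainty sets by constructing a common index set and applying the theorem of [3].

We use a *radial approach*. Seen from a Slater point, the relevant part of the feasible set is described by one explicit function $h_p$ on the unit sphere. When $h_p$ is positive, the optimal value is given by a formula in $h_p$, as a minimum over that sphere. The sphere does not depend on the parameter, so there is no feasibility to repair. The one inequality (2.4) for $h_p$ then does the work of both primal stages.

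The ingredients have precedents. Gauges and recession directions are classical [10]. The radial representation of the optimal value is a variant of the one that Renegar [8, Section 2] introduced for algorithmic purposes and Grimmer [7] developed into a duality theory. Our contribution is to use it with a varying parameter to obtain the short proof below.

Section 2 proves the inequality and the formula, and Section 3 deduces the theorem. Section 4, which is not needed for that proof, recovers the semicontinuity properties studied in [6]. Section 5 concludes.

## 2. Preliminaries and auxiliary results

We use the Euclidean norm on $\mathbb R^n$; another norm would change only the constants. From now on, $p=(c,\mathcal A,\mathcal B,0)$ is the reference parameter. A neighborhood of $p$ is a set containing some

$$V_\epsilon:=\{\tilde p\in Z\mid\|\tilde p-p\|<\epsilon\},\qquad\epsilon>0.$$

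Following [6], we call $v$ *locally order-Lipschitz* at $p$ if, for some $\kappa,\epsilon>0$,

$$v(\tilde p)-v(\check p)\le\kappa\|\tilde p-\check p\|\qquad\text{for all }\tilde p,\check p\in V_\epsilon\text{ with }\tilde\alpha\le\check\alpha.\tag{2.1}$$

The nonempty compact sets $T^\alpha$ increase with $\alpha$. Since the positive semidefinite cone is closed,

$$\bigcap_{0<\alpha\in\Lambda}T^\alpha=T^0\qquad\text{if }\Lambda\ne\{0\}.\tag{2.2}$$

A *Slater point* at $p$ is a point $\hat x$ with $a_t^\top\hat x<b_t$ for all $t\in T^0$. Given such a point, write $\tilde\sigma_t:=\tilde b_t-\tilde a_t^\top\hat x$ for its slacks at a parameter $\tilde p$. Whenever these are positive on $T^{\tilde\alpha}$, define

$$h_{\tilde p}(w):=\max\Big\{\tilde c^\top w,\ \max_{t\in T^{\tilde\alpha}}\frac{\tilde a_t^\top w}{\tilde\sigma_t}\Big\},\qquad w\in\mathbb R^n.\tag{2.3}$$

This is the maximum of a compact family of linear forms, so it is continuous and positively homogeneous.

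**Lemma 2.1. (Perturbation inequality)** *Let $\hat x$ be a Slater point at $p$. There are $\epsilon,L>0$ such that $\tilde\sigma_t>0$ for all $\tilde p\in V_\epsilon$ and $t\in T^{\tilde\alpha}$, and*

$$h_{\tilde p}(w)\le h_{\check p}(w)+L\|\tilde p-\check p\|\tag{2.4}$$

*whenever $\|w\|=1$, $\tilde p,\check p\in V_\epsilon$ and $\tilde\alpha\le\check\alpha$.*

*Proof.* Choose $\rho>0$ with $\sigma_t>2\rho$ on $T^0$. If $\Lambda=\{0\}$, put $\beta:=0$. Otherwise, the nested compact sets $\{t\in T^\alpha\mid\sigma_t\le2\rho\}$, $0<\alpha\in\Lambda$, have empty intersection by (2.2), so one of them is empty, say for $\alpha=\beta$. In both cases $\sigma_t>2\rho$ on $T^\beta$.

Take $\epsilon>0$ with $\epsilon(1+\|\hat x\|)\le\rho$ and $\Lambda\cap[0,\epsilon)\subset[0,\beta]$. For $\tilde p\in V_\epsilon$ and $t\in T^{\tilde\alpha}$, (1.2) gives

$$\tilde\sigma_t>\rho,\qquad\|\tilde a_t\|\le M:=\epsilon+\max_{t'\in T^\beta}\|a_{t'}\|.$$

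If also $\check p\in V_\epsilon$ and $\tilde\alpha\le\check\alpha$, then $t\in T^{\check\alpha}$, so the same bounds hold for $\check\sigma_t$ and $\check a_t$. Hence

$$\Big\|\frac{\tilde a_t}{\tilde\sigma_t}-\frac{\check a_t}{\check\sigma_t}\Big\|\le\frac{\|\tilde a_t-\check a_t\|}{\rho}+\frac{M|\tilde\sigma_t-\check\sigma_t|}{\rho^2}\le L\|\tilde p-\check p\|,\qquad L:=1+\frac1\rho+\frac{M(1+\|\hat x\|)}{\rho^2}.$$

Since also $\|\tilde c-\check c\|\le L\|\tilde p-\check p\|$, comparing the terms of (2.3) proves (2.4). □

**Lemma 2.2. (Radial formula)** *In the setting of Lemma 2.1, let $\tilde p\in V_\epsilon$, and suppose that $h_{\tilde p}\ge\mu>0$ on the unit sphere. Then $S(\tilde p)$ is nonempty and lies in the closed ball of radius $1/\mu$ about $\hat x$, and*

$$v(\tilde p)=\tilde c^\top\hat x+\min_{\|w\|=1}\frac{\tilde c^\top w}{h_{\tilde p}(w)}.\tag{2.5}$$

*Proof.* By (2.3), $h_{\tilde p}(x-\hat x)\le1$ if and only if $x\in C(\tilde p)$ and $\tilde c^\top x\le\tilde c^\top\hat x+1$. The last condition discards only points that cost more than the feasible point $\hat x$. The value and the solutions are therefore unchanged if we minimize over

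$$\{x\mid h_{\tilde p}(x-\hat x)\le1\}=\{\hat x+rw\mid\|w\|=1,\ 0\le r\le1/h_{\tilde p}(w)\}.$$

This set is nonempty, closed and contained in the stated ball, which proves the claims about $S(\tilde p)$.

On a radial segment with $\tilde c^\top w\le0$, the cost is least at the far end $r=1/h_{\tilde p}(w)$. Such segments exist, and the others contain no point cheaper than $\hat x$. So the minimum is attained at a far end, which is (2.5). □

## 3. Order-Lipschitz continuity of the optimal value function

The equivalence of (i) and (ii) below is [6, Theorem 4.3]. Condition (iii) is the classical recession criterion (cf. [10, Section 27]).

**THEOREM 3.1. (Characterization of order-Lipschitz continuity)** *Suppose that $p=(c,\mathcal A,\mathcal B,0)\in Z$ has a finite value $v(p)$ and a Slater point $\hat x$. Then these three conditions are equivalent:*

(i) *$v$ is locally order-Lipschitz at $p$;*

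(ii) *the solution set $S(p)$ is nonempty and bounded;*

(iii) *no unit vector $w$ satisfies both $c^\top w\le0$ and $a_t^\top w\le0$ for all $t\in T^0$.*

*Proof.* [**If** (iii) **fails, so do** (i) **and** (ii)] Let $w$ be such a unit vector. Moving in the direction $w$ preserves feasibility and does not increase the cost, so $S(p)$ is empty or unbounded. For $\delta>0$, put $p_\delta:=(c-\delta w,\mathcal A,\mathcal B,0)$. Since $C(p_\delta)=C(p)\neq\emptyset$ and $(c-\delta w)^\top w\le-\delta$, we have $v(p_\delta)=-\infty$. As $\|p-p_\delta\|=\delta$ and $v(p)$ is finite, (2.1) fails for every $\kappa$ and $\epsilon$.

[**If** (iii) **holds, so do** (i) **and** (ii)] Condition (iii) says that $h_p$ is positive on the unit sphere. Let $2\mu>0$ be its minimum there. Take $\epsilon$ and $L$ from Lemma 2.1, and decrease $\epsilon$ so that $L\epsilon\le\mu$. Since $0\le\tilde\alpha$, inequality (2.4) applies to the pair $(p,\tilde p)$ and gives

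$$h_{\tilde p}(w)\ge h_p(w)-L\epsilon\ge\mu\qquad\text{for }\tilde p\in V_\epsilon,\ \|w\|=1.\tag{3.1}$$

Thus Lemma 2.2 applies throughout $V_\epsilon$. In particular, (ii) holds.

Now let $\tilde p,\check p\in V_\epsilon$ with $\tilde\alpha\le\check\alpha$, and let $w$ attain the minimum in (2.5) for $\check p$. Then $\check c^\top w\le0$, since otherwise $-w$ would do better. Write $\tilde h:=h_{\tilde p}(w)$ and $\check h:=h_{\check p}(w)$. Using the same $w$ in (2.5) for $\tilde p$, and then (2.4) and (3.1), we obtain

$$\begin{aligned}
v(\tilde p)-v(\check p)&\le\tilde c^\top\Big(\hat x+\frac w{\tilde h}\Big)-\check c^\top\Big(\hat x+\frac w{\check h}\Big)\\
&=(\tilde c-\check c)^\top\Big(\hat x+\frac w{\tilde h}\Big)+(-\check c^\top w)\,\frac{\tilde h-\check h}{\tilde h\,\check h}\\
&\le\Big(\|\hat x\|+\frac1\mu+\frac{(\|c\|+\epsilon)L}{\mu^2}\Big)\|\tilde p-\check p\|.
\end{aligned}$$

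This proves (i). □

With fixed uncertainty sets we recover [6, Corollary 4.4].

**COROLLARY 3.2. (Fixed uncertainty sets)** *Under the hypotheses of Theorem 3.1, let $\Lambda=\{0\}$. Then $v$ is Lipschitz on a neighborhood of $p$ if and only if $S(p)$ is nonempty and bounded.*

*Proof.* Here $\tilde\alpha=\check\alpha=0$, so $\tilde p$ and $\check p$ may be interchanged in (2.1). □

For general $\Lambda$, the restriction $\tilde\alpha\le\check\alpha$ cannot be removed.

**Example 3.3. (The role of the order restriction)** Take $n=s=q=1$, $\Lambda=[0,1]$ and

$$U_1^\alpha=\Big\{u\in\mathbb R\;\Big|\;\begin{pmatrix}\alpha&u\\u&1+\alpha\end{pmatrix}\succeq0\Big\}=\{u\mid u^2\le\alpha(1+\alpha)\}.$$

Let $p_\alpha$ describe the minimization of $x$ subject to $-x\le-u$ for all $u\in U_1^\alpha$. At $p_0$, the point $\hat x=1$ is a Slater point and $S(p_0)=\{0\}$. However, $v(p_\alpha)-v(p_0)=\sqrt{\alpha(1+\alpha)}$, whereas $\|p_\alpha-p_0\|=\alpha$. So $v$ is not Lipschitz near $p_0$.

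## 4. Semicontinuity of the solution map and the optimal value function

In [6], the semicontinuity results precede the order-Lipschitz theorem, and several of them enter its proof. Here they can be derived afterwards. Apart from the appeal to Lemma 2.2, the arguments are standard ones (cf. [2, 6]).

Recall that $S$ is *closed* at $p$ if $p_k\to p$, $x_k\in S(p_k)$ and $x_k\to x$ imply $x\in S(p)$. It is *upper semicontinuous* at $p$ if every open set containing $S(p)$ contains $S(\tilde p)$ for all $\tilde p$ near $p$. It is *lower semicontinuous* at $p$ if every open set meeting $S(p)$ meets $S(\tilde p)$ for all $\tilde p$ near $p$.

If $p_k\to p$ and $x_k\in C(p_k)$, then the inclusion $T^0\subset T^{\alpha_k}$ gives

$$a_t^\top x_k\le b_t+\|p_k-p\|(1+\|x_k\|)\qquad\text{for all }t\in T^0.\tag{4.1}$$

In particular, every cluster point of $(x_k)$ lies in $C(p)$.

**Proposition 4.1. (Semicontinuity under the Slater condition)** *Suppose that $p=(c,\mathcal A,\mathcal B,0)\in Z$ has a Slater point.*

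(a) *At $p$, the function $v$ is upper semicontinuous and the map $S$ is closed.*

(b) *If $S(p)$ is nonempty and bounded, then $S$ has nonempty values near $p$ and is upper semicontinuous at $p$.*

(c) *If $S(p)\ne\emptyset$, then $S$ is lower semicontinuous at $p$ if and only if $S(p)$ is a singleton.*

*Proof.* (a) By Lemma 2.1, each Slater point $x$ remains feasible near $p$, so $\limsup_{\tilde p\to p}v(\tilde p)\le c^\top x$. Slater points are dense in $C(p)$, because a proper convex combination of a Slater point and a feasible point is again a Slater point. Hence the upper limit is at most $v(p)$. If now $p_k\to p$, $x_k\in S(p_k)$ and $x_k\to x$, then $x\in C(p)$ by (4.1), and $c^\top x=\lim v(p_k)\le v(p)$. So $x\in S(p)$.

(b) Here $v(p)$ is finite and Theorem 3.1(iii) holds. By (3.1) and Lemma 2.2, the sets $S(\tilde p)$ are nonempty and lie in one compact ball for $\tilde p$ near $p$. If upper semicontinuity failed, there would be an open set $W\supset S(p)$, parameters $p_k\to p$ and points $x_k\in S(p_k)\setminus W$. By (a), a cluster point of $(x_k)$ would lie in the empty set $S(p)\setminus W$.

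(c) If $S(p)$ is a singleton, lower semicontinuity follows from (b). Otherwise, take distinct $x,y\in S(p)$, and put $z:=x-y$ and $p_\delta:=(c+\delta z,\mathcal A,\mathcal B,0)$ for $\delta>0$. Every $x'\in S(p_\delta)$ satisfies $(c+\delta z)^\top x'\le(c+\delta z)^\top y$ and $c^\top x'\ge c^\top y$, hence $z^\top x'\le z^\top y$. The open half-space $\{x'\mid z^\top x'>z^\top y\}$ thus contains $x$ but meets no $S(p_\delta)$. □

**Proposition 4.2. (Lower semicontinuity without the Slater condition)** *Suppose that $p=(c,\mathcal A,\mathcal B,0)\in Z$ has a finite value. Then $v$ is lower semicontinuous at $p$ exactly when $S(p)$ is nonempty and bounded.*

*Proof.* If condition (iii) of Theorem 3.1 fails, both properties fail by the first half of that proof, which uses no Slater point.

Suppose that (iii) holds, and let $p_k\to p$, $x_k\in C(p_k)$ and $c_k^\top x_k\le\lambda\in\mathbb R$. If $\|x_k\|\to\infty$ along a subsequence, then by (4.1) and the cost bound, a cluster point of $x_k/\|x_k\|$ along it would violate (iii). So $(x_k)$ is bounded and has a cluster point $x\in C(p)$, whence $v(p)\le c^\top x\le\lambda$. This proves lower semicontinuity. The case $p_k=p$ shows that the closed sets $\{x\in C(p)\mid c^\top x\le\lambda\}$ are bounded, so $S(p)$ is nonempty and bounded. □

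**Remark 4.3.** These two propositions give Theorems 3.1, 3.5 and 4.2 and Proposition 4.1 of [6], with one difference of formulation. In [6, Theorem 3.5(ii)], uniqueness of the solution is expressed through the value of a semidefinite dual problem. The two formulations agree by the duality result quoted in [6, Lemma 2.2], which we neither use nor reprove.

## 5. Conclusions

At a reference parameter with $\alpha=0$, a finite value and a Slater point, the theorem of Chuong and Tinh comes down to the sign of $h_p$ on the unit sphere. If $h_p$ is nonpositive somewhere, a feasible ray rules out both a nonempty bounded solution set and order-Lipschitz continuity. If $h_p$ is positive everywhere, inequality (2.4) and formula (2.5) give both.

The proof uses the spectrahedral form (1.1) only through monotonicity in $\alpha$ and (2.2), and it uses affinity of the constraint data only through continuity. It therefore applies unchanged to continuous constraint data on any increasing family of nonempty compact index sets in a metric space that satisfies (2.2).
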